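# Provable Acceleration of Nesterov's Method for Two-Layer ReLU Networks at Nearly Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method (NAG) trains a sufficiently wide two-layer ReLU network at the rate $(1-\Theta(1/\sqrt\kappa))^t$, where $\kappa$ is the condition number of the neural tangent kernel (NTK) matrix. For $n$ samples and least NTK eigenvalue $\lambda$, the proof of Liu, Pan and Tao needs a width of order $n^4\kappa^2\lambda^{-4}$. We show that width $\widetilde O(n\kappa\lambda^{-3})$ suffices, with the same network, initialization and algorithm, and with no distributional assumption on the data. The bound also improves the width $\widetilde O(n\kappa^3\lambda^{-1})$ known for gradient descent. At this width, the convergence exponent can be made arbitrarily close to that of optimally tuned NAG on a quadratic, with a prefactor independent of $\kappa$. Acceleration also holds for every smooth and strongly convex loss. Finally, we prove a nearly matching lower bound, which shows that none of the three exponents in $n\kappa\lambda^{-3}$ can be lowered.

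**Keywords:** Nesterov's method; ReLU networks; Over-parameterization; Neural tangent kernel; Width lower bound

## 1. Introduction

Momentum is a standard component of neural network training. Its two classical forms are the heavy ball method (HB) and NAG [2]. On a quadratic with condition number $\kappa$, both reduce the iteration count of gradient descent (GD) from order $\kappa$ to order $\sqrt\kappa$. The training objective of a ReLU network is neither convex nor smooth, so this theory does not apply to it directly.

For wide networks, the NTK [3] provides a way around this difficulty. Wang, Lin and Abernethy [4] used it to prove acceleration for HB, and Liu, Pan and Tao [1] did the same for NAG. Both proofs require width $\widetilde\Omega(n^4\kappa^2\lambda^{-4})$. (Theorem 1 of [1] displays $\lambda^{-2}$, but its proof uses $\lambda^{-4}$. Our bound is polynomially smaller than either version.) This is far more than GD is known to need, which raises the question of how much width acceleration really costs.

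We answer this question in the setting of [1]. Our contributions are as follows.

1. We prove accelerated convergence of NAG at width $\widetilde O(n\kappa\lambda^{-3})$ for arbitrary unit inputs (Theorem 1). The main ingredient is a new bound on the variation of the ReLU Jacobian near initialization. It improves the known width for GD as well.
2. We obtain the rate $1-2(1-\epsilon)/\sqrt{3\kappa+1}$ for any fixed $\epsilon>0$. We also remove the factor $\sqrt\kappa$ in front of the error bound of [1].
3. We extend acceleration from the square loss to all smooth and strongly convex losses (Theorem 2).
4. We construct data on which NAG, however tuned, fails to converge at this speed when the width is slightly below $n\kappa\lambda^{-3}$ (Theorem 3).

## 2. Related work

**Momentum methods.** Lessard, Recht and Packard [5] give the optimal constant tuning of NAG on quadratics, whose rate is $1-2/\sqrt{3\kappa+1}$. NAG remains accelerated on all smooth strongly convex functions [2], whereas HB does not [6]. For neural networks, Liu et al. [7] compare continuous-time models of HB and NAG at width of order $n^6\lambda^{-4}$. Liao and Kyrillidis [8] prove acceleration for deep ReLU networks of width $\Omega(n^4d^2)$, where $d$ is the input dimension, under a suitably chosen initialization.

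**Width of two-layer ReLU networks.** For GD on arbitrary data, Du et al. [9] required width of order $n^6\lambda^{-4}$, and Song and Yang [10] reduced this to $n^4\lambda^{-4}$. The work closest to ours is that of Oymak and Soltanolkotabi [11]. They obtain $n\|X\|^6\lambda^{-4}\asymp n\kappa^3\lambda^{-1}$, where $X$ is the data matrix, and they point out that this falls short of their bound for smooth activations. From them we take the strategy of controlling the Jacobian on a Euclidean ball and averaging it along segments. The use of a reference Jacobian follows [12].

Other bounds are available in other settings. Munteanu et al. [13] obtain $n^2\lambda^{-2}$ with a coupled initialization and a different scaling. For random inputs, Razborov [14] obtains $\max\{n,(n/d)^4\}$ and Polaczyk and Cyranka [15] obtain $n^{1.25}$, up to logarithms. These bounds can be smaller than ours where they apply, but they give no accelerated rate.

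High-degree components attached to separated inputs are nearly orthogonal. This fact has been used to bound the least NTK eigenvalue from below [11, 16]. We use a Fourier version of it to bound the effect of activation changes from above.

## 3. Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for an indicator. For a function on $\mathbb R$, $\|\phi\|_p$ is its $L^p$ norm with respect to Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate further dependence. A tilde on $O$ or $\Omega$ hides logarithmic factors.

### 3.2 Problem setting

**The network.** There are $n\ge2$ unit inputs $x_i\in\mathbb R^d$, which form the rows of $X$. The labels satisfy $\|y\|^2\le n$. With $\sigma(t)=\max\{t,0\}$, the network is
$$f(W;x)=\frac1{\sqrt m}\sum_{r=1}^m a^r\sigma(\langle w^r,x\rangle).$$
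The vectors $w_0^r\sim\mathcal N(0,I_d)$ and the uniform signs $a^r$ are independent. Only $W=(w^1,\dots,w^m)\in\mathbb R^{md}$ is trained. Let $f(W)\in\mathbb R^n$ be the vector of outputs. The Jacobian $J(W)\in\mathbb R^{n\times md}$ has $(i,r)$ block $m^{-1/2}a^r\,\mathbb I\{\langle w^r,x_i\rangle\ge0\}\,x_i^\top$. Integrating each ReLU along a segment gives
$$f(W')-f(W)=\Big(\int_0^1J\big(W+s(W'-W)\big)\,ds\Big)(W'-W).\tag{1}$$

**The loss and NAG.** The objective is $L(W)=\ell(f(W)-y)$. Here $\ell\ge0$ is convex, has a 1-Lipschitz gradient, and satisfies $\ell(0)=0$. The square loss is $\ell(\xi)=\|\xi\|^2/2$. As usual, $\nabla L(W)$ means $J(W)^\top\nabla\ell(f(W)-y)$. Given $\eta>0$, $\beta\in[0,1)$ and $V_{-1}=V_0=W_0$, NAG iterates
$$V_{t+1}=W_t-\eta\nabla L(W_t),\qquad W_{t+1}=V_{t+1}+\beta(V_{t+1}-V_t).$$
The residual is $\xi_t=f(W_t)-y$. Unrolling the recursion yields
$$W_t-W_0=-\eta\sum_{s<t}\frac{1-\beta^{t-s+1}}{1-\beta}\,\nabla L(W_s).\tag{2}$$

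**The NTK.** If $\theta_{ij}$ is the angle between $x_i$ and $x_j$, then $\bar H=\mathbb E\,J(W_0)J(W_0)^\top$ has entries $\cos\theta_{ij}\,(\pi-\theta_{ij})/(2\pi)$. We assume that $\bar H$ is nonsingular. For a failure probability $\delta\in(0,1)$, put
$$\lambda=\lambda_{\min}(\bar H),\qquad\Lambda=\lambda_{\max}(\bar H),\qquad\kappa=\Lambda/\lambda,\qquad\iota=\log(2n\kappa/\delta).$$
The diagonal entries of $\bar H$ equal $1/2$, so $\lambda\le1/2\le\Lambda\le n/2$.

## 4. Main results

### 4.1 Intuition behind the proof

The analysis in [1] follows the pair $(\xi_t,\xi_{t-1})$ and keeps the Gram matrix $JJ^\top$ within order $\lambda/\sqrt\kappa$ of its initial value. We follow the residual together with the velocity of the weights. In these coordinates, a Jacobian error of $\epsilon\sqrt\lambda$ perturbs a step by a relative amount $O(\epsilon\sqrt{\eta\lambda})$. An accelerated step contracts by order $\sqrt{\eta\lambda}$, so a small constant $\epsilon$ is enough.

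It remains to bound the Jacobian error on a ball of radius about $\sqrt{n/\lambda}$. A neuron that moves by $R$ changes its activation only on inputs with $|\langle w_0^r,x_i\rangle|\le R$, and these events can be strongly dependent. We split their indicators at a frequency of about $1/\lambda$. The low-frequency parts are uniformly of size about $R/\lambda$, and the high-frequency parts are nearly orthogonal across inputs. The resulting error is about $\|X\|R/\lambda$. Taking $R^2=n/(\lambda m)$ leads to the width $n\Lambda\lambda^{-4}=n\kappa\lambda^{-3}$.

### 4.2 Residual dynamics for NAG

Define the state $z_t=(\zeta_t,p_t)$ by
$$\zeta_t=f(V_t)-y,\qquad p_t=(V_t-V_{t-1})/\sqrt\eta .$$
If $\sqrt\eta J$ were a constant matrix $A$, one step of NAG would be the map
$$\Psi_A(\zeta,p)=(\zeta+Ap^+,\,p^+),\qquad p^+=\beta p-A^\top\nabla\ell(\zeta+\beta Ap).$$
Put $E(\zeta,p)=(2\ell(\zeta)+\|p\|^2)^{1/2}$. For $\gamma_0\in(0,1]$, call $U$ a *$(K,\gamma_0)$-Lyapunov function for $A$* if $U$ is $K$-Lipschitz, $U\ge E$, and $U\circ\Psi_A\le(1-\gamma_0)U$.

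**Lemma 1.** *Let $\|A\|\le\sqrt2$ and let $U$ be a $(K,\gamma_0)$-Lyapunov function for $A$. Let $0\le\tau\le1/2$ and $0<\gamma\le\gamma_0-18K\tau$. Suppose that*
$$\|\sqrt\eta J(W)-A\|\le\tau\quad\text{whenever}\quad\|W-W_0\|\le D:=8\sqrt\eta\,U(z_0)/\gamma .$$
*Then $\sqrt{2L(W_t)}\le3(1-\gamma)^tU(z_0)$ and $\|W_t-W_0\|\le D$ for all $t$.*

The proofs of all lemmas and theorems are in the appendices.

### 4.3 Convergence analysis

We first supply the Lyapunov functions. Let $\rho=\rho(\eta,\beta)$ be the maximum of $\beta$ and the moduli of all roots of
$$\nu^2-(1+\beta)(1-\eta\mu)\nu+\beta(1-\eta\mu),\qquad\mu\in[\lambda,\Lambda].\tag{3}$$
This is the rate of the linearized method. Call $(\eta,\beta)$ *accelerated* if $\rho\le1-\sqrt{\eta\lambda}/4$. In the next two lemmas, $A$ has $n$ rows and the spectrum of $AA^\top$ lies in $[\eta\lambda,\eta\Lambda]$.

**Lemma 2.** *(a) Consider the square loss, and let $\rho<1$ and $\epsilon\in(0,1/2]$. Then $\eta\Lambda<2$, and some norm is a $\big(C/\epsilon,\,(1-\epsilon/2)(1-\rho)\big)$-Lyapunov function for $A$.*

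*(b) If $\beta=\frac{1-\alpha}{1+\alpha}$ with $0<\alpha\le\sqrt{\eta\lambda}$ and $\eta\Lambda\le(4-\alpha^2)/3$, then $\rho\le1-\alpha$.*

**Lemma 3.** *Let $\ell$ be $1/\chi$-strongly convex with $\chi\ge2$. Take $\eta=1/\Lambda$, $\alpha=(\chi\kappa)^{-1/2}$ and $\beta=\frac{1-\alpha}{1+\alpha}$. Then $A$ has a $(9,\alpha/2)$-Lyapunov function with $U(\zeta,0)^2\le100\,\ell(\zeta)$.*

We next turn to the Jacobian. Set $\omega_0=2\sqrt{\log(2n)}/\lambda$. For a bounded, integrable, real function $\phi$ with Fourier transform $\hat\phi(\omega)=\int\phi(t)e^{-\mathrm i\omega t}dt$, define its high-frequency part
$$\phi^\sharp(t)=\phi(t)-\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\hat\phi(\omega)e^{\mathrm i\omega t}\,d\omega .$$
This function is real, and
$$\sup_t|\phi(t)-\phi^\sharp(t)|\le\omega_0\|\phi\|_1/\pi.\tag{4}$$

**Lemma 4.** *For $w\sim\mathcal N(0,I_d)$, with $\phi^\sharp$ applied entrywise, $\big\|\mathbb E\,\phi^\sharp(Xw)\phi^\sharp(Xw)^\top\big\|\le\|\phi\|_2^2$.*

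Lemma 4 controls only second moments, whereas a neuron may move in any direction. The next inequality removes the dependence on that direction.

**Lemma 5.** *Let $u\in\mathbb R^n$ be a unit vector, let $0<s\le R$, and put*
$$\phi(t)=\mathbb I\{|t|\le s\},\qquad\psi(t)=\frac R{|t|}\,\mathbb I\{s<|t|\le R\}.$$
*There is $h\in\mathbb R^n$ with $\|h\|\le1$ such that, for all $w,w'$ with $\|w'-w\|\le R$ and with $g=Xw$,*
$$\begin{aligned}\Big\|\sum_iu_i\big(\mathbb I\{\langle w',x_i\rangle\ge0\}-\mathbb I\{g_i\ge0\}\big)x_i\Big\|\le{}&\|X\|\Big(2\sqrt{\omega_0s}+\omega_0R\log\frac Rs\Big)\\&+\Big|\sum_ih_i\phi^\sharp(g_i)\Big|+\Big\|\sum_i|u_i|\psi^\sharp(g_i)x_ix_i^\top\Big\|_F .\end{aligned}$$

Applying this at dyadic radii gives the central estimate.

**Lemma 6.** *Let $\epsilon\in(0,1)$, $D^2\ge n$ and $m\ge C_\epsilon D^2\kappa\lambda^{-2}\iota^3$. With probability at least $1-\delta$,*
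$$\sup_{\|W-W_0\|\le D}\|J(W)-J(W_0)\|\le\epsilon\sqrt\lambda .$$

We can now state the main result.

**Theorem 1.** *Consider the square loss. Let $\epsilon\in(0,1/2]$ and*
$$m\ge C_\epsilon\,\frac{n\kappa}{\lambda^3}\,\log^4\frac{2n\kappa}\delta .$$
*With probability at least $1-\delta$, for every accelerated pair $(\eta,\beta)$ and every $t\ge0$,*
$$\|\xi_t\|\le\frac C\epsilon\big(1-(1-\epsilon)(1-\rho)\big)^t\|\xi_0\|,$$
$$\|W_t-W_0\|\le\frac{C\|\xi_0\|}{\epsilon\sqrt\lambda},\qquad\max_r\|w_t^r-w_0^r\|\le\frac{C\sqrt\Lambda\,\|\xi_0\|}{\epsilon\lambda\sqrt m}.$$
*In particular, $\eta=\frac4{3\Lambda+\lambda}$ and $\beta=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2}$ give*
$$\|\xi_t\|\le\frac C\epsilon\Big(1-\frac{2(1-\epsilon)}{\sqrt{3\kappa+1}}\Big)^t\|\xi_0\|.$$
*On the same event, GD with $\eta=1/\Lambda$ satisfies $\|\xi_t\|\le(1-\frac1{4\kappa})^t\|\xi_0\|$.*

**Theorem 2.** *Let $\ell,\eta,\beta$ be as in Lemma 3, let $\epsilon\in(0,1/2]$, and let $m\ge C_{\epsilon,\chi}\,n\kappa\lambda^{-3}\iota^4$. With probability at least $1-\delta$, for all $t\ge0$,*
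$$L(W_t)\le450\exp\Big(-\frac{(1-\epsilon)t}{\sqrt{\chi\kappa}}\Big)L(W_0).$$

**Table 1.** Guarantees for arbitrary data and the square loss, with logarithms omitted from the width. Here $\kappa'=(4\kappa+1)/3$.

| Method | Width | Rate per step |
|---|---|---|
| GD [11] | $n\Lambda^3\lambda^{-4}$ | $1-\Theta(1/\kappa)$ |
| HB [4] | $n^4\kappa^2\lambda^{-4}$ | $1-1/(4\sqrt{\kappa'})$ |
| NAG [1] | $n^4\kappa^2\lambda^{-4}$ | $1-1/(2\sqrt{\kappa'})$ |
| GD, Theorem 1 | $n\Lambda\lambda^{-4}$ | $1-1/(4\kappa)$ |
| NAG, Theorem 1 | $n\Lambda\lambda^{-4}$ | $1-2(1-\epsilon)/\sqrt{3\kappa+1}$ |

**Remark 1.** Theorem 1 covers the hyperparameters of [1]. They satisfy $1/(2\eta)\in[\Lambda,\Lambda+\lambda/4]$ and $\beta=\frac{1-\alpha}{1+\alpha}$ with $\alpha=2/(3\sqrt{\kappa'})$. Then $\sqrt{\eta\lambda}/4\le\alpha\le\sqrt{\eta\lambda}$, so Lemma 2(b) shows that the pair is accelerated. With $\epsilon=1/4$ we recover the rate $1-1/(2\sqrt{\kappa'})$, and an absolute constant replaces the prefactor $24\sqrt{\kappa'}$.

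**Remark 2.** For uniform inputs on the sphere with $d\le n\le cd^2$, one has $\Lambda=O(n/d)$ and $\lambda=\Omega(1)$ with high probability [11]. Any data with these two properties need only $md=\widetilde O(n^2)$ parameters in Theorem 1. Up to logarithms, this is the count proved in [11] for smooth activations. Their count for ReLU is $n^4/d^2$.

## 5. Optimality of the width

The following lower bound concerns the actual iterates, so it is not a limitation of the proof method.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $B\ge1$. There are arbitrarily large integers $N$ with the following property. For every $n\ge N$ and $0<h\le n^{-3}$, there are $n$ unit inputs and labels with*
$$\|y\|^2=n,\qquad N/4\le\Lambda\le N/2,\qquad ch/\sqrt{\log N}\le\lambda\le h,$$
*such that the following holds at each width $\lambda^{-3}\le m\le N^{-\epsilon}\,n\kappa\lambda^{-3}$. With probability at least $0.9$, there are no $\eta>0$, $\beta\in[0,1)$ and $\gamma\in(0,1]$ for which NAG on the square loss satisfies*
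$$\gamma(1-\beta)\ge\eta\lambda/B\qquad\text{and}\qquad\|\xi_t\|\le B(1-\gamma)^t\|\xi_0\|\ \text{ for all }t.\tag{5}$$
*When $n=N$, all labels are $\pm1$.*

**Remark 3.** For an accelerated pair, Theorem 1 has $\gamma\ge\sqrt{\eta\lambda}/8$ and $1-\beta\ge\sqrt{\eta\lambda}/4$. Its conclusion therefore has the form (5) with a constant $B$, as does its conclusion for GD. Taking $n=N$ and $h=N^{-3}$ shows that no exponent in $n\kappa\lambda^{-3}$ can be lowered while the others are kept, even for $\pm1$ labels. Taking $n>N$ shows that the bound remains nearly sharp when $\Lambda$ is much smaller than $n$.

## 6. Conclusion and future work

Width $\widetilde O(n\kappa\lambda^{-3})$ suffices for NAG to train a two-layer ReLU network at the accelerated rate, and it is nearly necessary in the worst case. The same width governs GD at its own rate, so acceleration needs essentially no extra width in the worst case.

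The lower bound has three limits. It uses small $\lambda$, its labels are bounded only in mean square when $n>N$, and it does not exclude slower convergence. Smaller widths may suffice in the cases it leaves open. Extending Lemma 6 to deep networks is another natural problem.

## Appendix A. Proof of Lemma 1

Smoothness and $\ell\ge0$ give $\|\nabla\ell\|^2\le2\ell$. Hence $2\ell(\zeta+v)\le(\sqrt{2\ell(\zeta)}+\|v\|)^2$, so $\sqrt{2\ell}$ is 1-Lipschitz.

We prove $U(z_t)\le(1-\gamma)^tU(z_0)$ by induction. Assume it up to time $t$, and write $E_t=E(z_t)$. Since $\|p_s\|\le U(z_s)$, we have $\|V_t-W_0\|\le D/8$ and $\|W_t-W_0\|\le D/4$. By (1),
$$\xi_t=\zeta_t+\beta A_1p_t,\qquad p_{t+1}=\beta p_t-A_2^\top\nabla\ell(\xi_t),$$
where $\|A_j-A\|\le\tau$ and so $\|A_j\|\le2$. It follows that
$$\|\nabla\ell(\xi_t)\|\le\sqrt{2\ell(\xi_t)}\le3E_t,\qquad\|p_{t+1}\|\le7E_t.\tag{6}$$
Thus $\|V_{t+1}-W_0\|\le D$. Using (1) again, $\zeta_{t+1}=\zeta_t+A_3p_{t+1}$ with $\|A_3-A\|\le\tau$.

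Write $(\zeta^+,p^+)=\Psi_A(z_t)$. Then
$$\|p_{t+1}-p^+\|\le\tau\|\nabla\ell(\xi_t)\|+\|A\|\,\tau\|p_t\|\le5\tau E_t,$$
$$\|\zeta_{t+1}-\zeta^+\|\le\tau\|p_{t+1}\|+\|A\|\,\|p_{t+1}-p^+\|\le17\tau E_t.$$
So $\|z_{t+1}-\Psi_A(z_t)\|\le18\tau E_t$, and $U(z_{t+1})\le(1-\gamma_0+18K\tau)U(z_t)$. This completes the induction, and (6) gives the loss bound. ∎

## Appendix B. Proof of Lemma 2

**(a)** Both roots of (3) lie in the open unit disc, so (3) is positive at $\nu=-1$. For $\mu=\Lambda$ this reads $1+(1+2\beta)(1-\eta\Lambda)>0$, which gives $\eta\Lambda<2$.

The map $\Psi_A$ is linear. In the singular bases of $A$, it is the orthogonal sum of $\beta I$ on $\{0\}\times\ker A$ and of blocks
$$M=\begin{pmatrix}1-a^2&a\beta(1-a^2)\\-a&\beta(1-a^2)\end{pmatrix},\qquad a\in[\sqrt{\eta\lambda},\sqrt{\eta\Lambda}].$$
The eigenvalues $\nu_1,\nu_2$ of $M$ are the roots of (3) with $\eta\mu=a^2$. Order them so that $b:=|1-\nu_1|\ge|1-\nu_2|$. The identities
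$$(1-\nu_1)(1-\nu_2)=a^2,\qquad(1-\nu_1)+(1-\nu_2)=1-\beta+(1+\beta)a^2$$
give $a\le b$ and $1-\beta\le2b$. Since $a^2<2$, we get $\|M-\nu_1I\|\le\|M-I\|+b\le Cb$.

We claim that
$$b\le1-|\nu_1|+\big||\nu_1|-\nu_1\big|\le1-|\nu_1|+2|\nu_1-\nu_2|.\tag{7}$$
This is clear if $\nu_1\ge0$. For the other cases, note that a positive determinant of $M$ forces a positive trace. So if $\nu_1<0$, then $\nu_2\ge0$ and (7) follows. If $\nu_1$ is not real, it has positive real part, and $\big||\nu_1|-\nu_1\big|\le2|\operatorname{Im}\nu_1|=|\nu_1-\nu_2|$.

By the Cayley–Hamilton theorem,
$$M^t=\nu_1^tI+s_t(M-\nu_1I),\qquad s_t=\sum_{j=0}^{t-1}\nu_1^j\nu_2^{t-1-j}.$$
Put $\rho_1=\rho+\frac\epsilon2(1-\rho)$. Summing a geometric series gives
$$|s_t|\le\frac{\rho_1^t}{\rho_1-|\nu_1|}\le\frac{2\rho_1^t}{\epsilon(1-|\nu_1|)}.$$
Also $|\nu_1-\nu_2||s_t|=|\nu_1^t-\nu_2^t|\le2\rho_1^t$. By (7), $b|s_t|\le(2/\epsilon+4)\rho_1^t$. Since $\beta\le\rho$, we conclude that $\|\Psi_A^t\|\le(C/\epsilon)\rho_1^t$. For the square loss $E(z)=\|z\|$, so the norm $U(z)=\sup_{t\ge0}\rho_1^{-t}\|\Psi_A^tz\|$ has the required properties.

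**(b)** This is the usual computation for quadratics; compare [5]. The hypotheses give $\alpha\le1$ and $\beta\le1-\alpha$. They also give $v:=1-\eta\mu\in[-(1-\alpha^2)/3,\,1-\alpha^2]$.

If $v\ge0$, the discriminant of (3) is nonpositive, because $4\beta/(1+\beta)^2=1-\alpha^2$. Both roots then have modulus $\sqrt{\beta v}\le1-\alpha$.

If $v<0$, one root is negative and the other is nonnegative with smaller modulus. The value of (3) at $-(1-\alpha)$ is $(1-\alpha)^2+3v\frac{1-\alpha}{1+\alpha}\ge0$. So the negative root is at least $-(1-\alpha)$. ∎

## Appendix C. Proof of Lemma 3

We use the classical potential for NAG [2, 17]. With $A^\dagger$ the pseudoinverse, let
$$U(\zeta,p)=5\big(2\ell(\zeta)+\|e\|^2\big)^{1/2},\qquad e=\alpha A^\dagger\zeta+(1-\alpha)p.$$
We have $\|\alpha A^\dagger\zeta\|\le\|\zeta\|/\sqrt\chi\le\sqrt{2\ell(\zeta)}$, which gives the bound on $U(\zeta,0)$. It also gives $\|p\|\le(\sqrt{2\ell(\zeta)}+\|e\|)/(1-\alpha)$. As $\alpha\le1/\sqrt2$, this implies $E\le U$. Since $\sqrt{2\ell}$ is 1-Lipschitz, $U$ has Lipschitz constant at most $5\sqrt3<9$.

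The component of $p$ in $\ker A$ contributes a separate term to $U^2$, and $\Psi_A$ multiplies this term by $\beta^2\le1-\alpha$. We may therefore assume that $p$ lies in the row space of $A$. On that space, $F(x)=\ell(Ax)$ is 1-smooth and $\alpha^2$-strongly convex, with minimum $F(0)=0$.

Put $x=A^\dagger\zeta$, $v=x+\beta p$ and $g=\nabla F(v)$. One step sends $x$ to $x^+=v-g$ and $e$ to $e^+=\bar e-g$, where
$$\bar e=\alpha v+(1-\alpha)(v-x)=(1-\alpha)e+\alpha(\alpha v).$$
Convexity of the squared norm, strong convexity of $F$, and smoothness of $F$ give, respectively,
$$\|\bar e\|^2\le(1-\alpha)\|e\|^2+\alpha^3\|v\|^2,$$
$$2\langle g,\bar e\rangle\ge2F(v)-2(1-\alpha)F(x)+\alpha^3\|v\|^2,$$
$$2F(x^+)\le2F(v)-\|g\|^2.$$
Together they yield $2F(x^+)+\|e^+\|^2\le(1-\alpha)(2F(x)+\|e\|^2)$. Finally, $\sqrt{1-\alpha}\le1-\alpha/2$. ∎

## Appendix D. Proof of Lemma 4

Let $\varphi$ be the function with $\hat\varphi=\hat\phi\,\mathbb I\{\omega_0<|\omega|\le T\}$, and let $g=Xw$. Fourier inversion gives
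$$\mathbb E\,\varphi(g_i)\varphi(g_j)=\frac1{4\pi^2}\iint\hat\varphi(\omega)\overline{\hat\varphi(\omega')}\,e^{-\|\omega x_i-\omega'x_j\|^2/2}\,d\omega\,d\omega'.$$
The kernel is symmetric in $(\omega,\omega')$, and
$$\|\omega x_i-\omega'x_j\|^2=\omega^2\sin^2\theta_{ij}+(\omega'-\omega\cos\theta_{ij})^2.$$
Bound $|\hat\varphi(\omega)\hat\varphi(\omega')|$ by the mean of the two squares, integrate out the free variable, and apply Plancherel's identity. This gives
$$|\mathbb E\,\varphi(g_i)\varphi(g_j)|\le\frac{\|\phi\|_2^2}{\sqrt{2\pi}}\,e^{-\omega_0^2\sin^2\theta_{ij}/2}.$$
As $T\to\infty$, $\varphi\to\phi^\sharp$ in $L^2(dt)$, and hence in $L^2$ of the Gaussian measure. So the same bound holds for $\phi^\sharp$.

Fix $i$. By Lemma 7, all angles between distinct inputs are at least $2\lambda$. Thus at most one $j$ has $\theta_{ij}>\pi-\lambda$. Every other $j\ne i$ has $\sin^2\theta_{ij}\ge\sin^2\lambda\ge\lambda^2/2$, so its exponential factor is at most $1/(2n)$. Each absolute row sum of the symmetric matrix in the lemma is therefore at most $2.5\|\phi\|_2^2/\sqrt{2\pi}\le\|\phi\|_2^2$. ∎

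## Appendix E. Proof of Lemma 5

Let $\Delta=w'-w$, and let $\mathcal F$ be the set of indices whose activation changes. Each $i\in\mathcal F$ satisfies $|g_i|\le|\langle\Delta,x_i\rangle|\le R$. For some unit vector $v$, the left side is at most $\sum_{i\in\mathcal F}|u_i||\langle v,x_i\rangle|$. We split this sum in two.

**Indices with $|g_i|\le s$.** Put $\tau=\sqrt{\omega_0s}/\|X\|$ and $h_i=\min\{|u_i|,u_i^2/\tau\}$. Then $\|h\|\le1$ and $\sum_ih_i\le1/\tau$, and $h$ does not depend on $w$ or $w'$. For $|t|\le1$,
$$|u_i||t|\le\tau t^2+h_i.$$
This is immediate when $h_i=|u_i|$, and otherwise it follows from the AM–GM inequality. By (4), $\phi\le\omega_0s+\phi^\sharp$. These indices therefore contribute at most
$$\tau\|X\|^2+\sum_ih_i\phi(g_i)\le\tau\|X\|^2+\frac{\omega_0s}\tau+\sum_ih_i\phi^\sharp(g_i)=2\|X\|\sqrt{\omega_0s}+\sum_ih_i\phi^\sharp(g_i).$$

**Indices with $|g_i|>s$.** Put $v'=\Delta/R$, so that $\|v'\|\le1$. Each such $i\in\mathcal F$ satisfies $1\le\psi(g_i)|\langle v',x_i\rangle|$. These indices contribute at most
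$$\sum_i|u_i|\psi(g_i)\frac{\langle v,x_i\rangle^2+\langle v',x_i\rangle^2}2\le\Big\|\sum_i|u_i|\psi(g_i)x_ix_i^\top\Big\|.$$
Write $\psi=(\psi-\psi^\sharp)+\psi^\sharp$. Since $\|\psi\|_1=2R\log(R/s)$, (4) gives $|\psi-\psi^\sharp|\le\omega_0R\log(R/s)$. For every unit vector $e$,
$$\sum_i|u_i|\langle e,x_i\rangle^2\le\sum_i|u_i||\langle e,x_i\rangle|\le\|X\|.$$
So the first part has spectral norm at most $\|X\|\omega_0R\log(R/s)$. The second part is bounded by its Frobenius norm. ∎

## Appendix F. Proof of Lemma 6

We prove $\|J(W)-J(W_0)\|^2\le400\epsilon\lambda$. Replacing $\epsilon$ by $\epsilon^2/400$ then gives the lemma.

**Scales.** Put
$$S=\lceil\log_4(\kappa\iota/\epsilon)\rceil,\qquad R_0=\epsilon\lambda/S,\qquad R_k=2^{-k}R_0,\qquad s_k=4^{-k}R_0\qquad(0\le k\le S).$$
Then $1\le S\le C_\epsilon\iota$ and $\omega_0R_0\le2\sqrt\iota/S$. Let $\phi_k,\psi_k$ be the functions of Lemma 5 for $(s,R)=(s_k,R_k)$. Note that $R_k^2/s_k=R_0$. For each $\varphi\in\{\phi_k,\psi_k\}$, direct integration and (4) give
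$$\|\varphi\|_2^2\le2R_0,\qquad\sup|\varphi^\sharp|\le2^k+\omega_0R_0.$$

**Concentration.** For each of these $2(S+1)$ functions, define
$$\Sigma_\varphi=\frac1m\sum_r\varphi^\sharp(Xw_0^r)\,\varphi^\sharp(Xw_0^r)^\top .$$
By Lemmas 4 and 8, with probability at least $1-\delta$ they all satisfy
$$\|\Sigma_\varphi\|\le4R_0+\frac{n\sup|\varphi^\sharp|^2}m\log\frac{2n(S+1)}\delta .$$
We have $\sum_\varphi\sup|\varphi^\sharp|^2\le C(4^S+\iota)\le C\kappa\iota/\epsilon$. Using $D^2\ge n$ and the assumed width,
$$\sum_\varphi\|\Sigma_\varphi\|\le16\epsilon\lambda+C_\epsilon n\kappa\iota^2/m\le17\epsilon\lambda.\tag{8}$$
The rest of the proof is deterministic on this event.

**One neuron.** Fix $W$ in the ball and a unit vector $u$. Let $\varrho_r=\|w^r-w_0^r\|$, and let $Q_r$ be the left side of Lemma 5 for $(w,w')=(w_0^r,w^r)$. Then
$$\|(J(W)-J(W_0))^\top u\|^2=\frac1m\sum_rQ_r^2.$$
Put $\Gamma=10\sqrt{\Lambda\iota}/R_0$. We have $2\sqrt{\omega_0s_k}\le R_k(\omega_0+1/R_0)$, and $\|X\|\le2\sqrt\Lambda$ by Lemma 7. So the first term in Lemma 5 at scale $k$ is at most
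$$\|X\|R_k(2\omega_0S+1/R_0)\le\Gamma R_k.$$
Denote the other two terms by $Y_{kr}$ and $Z_{kr}$.

If $\varrho_r\le R_0$, apply Lemma 5 with the largest $k\le S$ such that $R_k\ge\varrho_r$. This $k$ satisfies $R_k\le\max\{2\varrho_r,R_S\}$. If $\varrho_r>R_0$, use $Q_r\le\|X\|\le\Gamma\varrho_r$. In both cases,
$$Q_r^2\le12\Gamma^2\varrho_r^2+3\Gamma^2R_S^2+3\sum_{k=0}^S(Y_{kr}^2+Z_{kr}^2).\tag{9}$$

**Averaging.** At each scale, the vector $h$ is the same for all neurons. Hence $\frac1m\sum_rY_{kr}^2=h^\top\Sigma_{\phi_k}h\le\|\Sigma_{\phi_k}\|$. The same argument, applied to each matrix entry, gives
$$\frac1m\sum_rZ_{kr}^2\le\|\Sigma_{\psi_k}\|\sum_iu_i^2\|x_ix_i^\top\|_F^2=\|\Sigma_{\psi_k}\|.$$
Also $\Gamma^2R_S^2=100\Lambda\iota4^{-S}\le100\epsilon\lambda$. By (8) and (9),
$$\frac1m\sum_rQ_r^2\le\frac{12\Gamma^2D^2}m+351\epsilon\lambda.$$
Since $\Gamma^2\le C_\epsilon\Lambda\iota^3\lambda^{-2}$, the assumed width makes the first term at most $\epsilon\lambda$. Taking the supremum over $u$ and $W$ finishes the proof. ∎

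## Appendix G. Supporting lemmas

**Lemma 7.** *We have $\|X\|^2\le4\Lambda$, and $\theta_{ij}\ge2\lambda$ for $i\ne j$.*

*Proof.* Let $G=XX^\top$. The power series of the arcsine gives
$$\bar H=\frac G4+\frac1{2\pi}\sum_{j\ge0}c_jG^{\circ(2j+2)},\qquad c_j=\frac{\binom{2j}j}{4^j(2j+1)},\tag{10}$$
where $\circ$ denotes entrywise powers. Each term is positive semidefinite, so $\bar H\succeq G/4$.

For $\theta=\theta_{ij}\le1$, testing $\bar H$ on the difference of the $i$th and $j$th coordinate vectors gives
$$\lambda\le\frac{1-\cos\theta}2+\frac{\theta\cos\theta}{2\pi}\le\frac{\theta^2}4+\frac\theta{2\pi}\le\frac\theta2 .$$
For $\theta>1$, use $\lambda\le1/2$. ∎

**Lemma 8** (Theorem 1.1 in [18]). *Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $\mathbb EY$. Then*
$$\mathbb P\{\lambda_{\min}(Y)\le(1-x)\mu_-\}\le n\big[e^{-x}(1-x)^{x-1}\big]^{\mu_-/b}\qquad(0\le x<1),$$
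$$\mathbb P\{\lambda_{\max}(Y)\ge(1+x)\mu_+\}\le n\big[e^{x}(1+x)^{-1-x}\big]^{\mu_+/b}\qquad(x\ge0).$$

For $x<1$, the right sides are at most $ne^{-x^2\mu_-/(3b)}$ and $ne^{-x^2\mu_+/(3b)}$. Since $x-(1+x)\log(1+x)\le2-(1+x)$, we also have $\|Y\|\le2\mu_++b\log(n/\delta)$ with probability at least $1-\delta$.

**Lemma 9.** *Let $\epsilon\in(0,1)$ and $m\ge C\epsilon^{-2}\kappa\iota$. With probability at least $1-\delta$, we have $\|\xi_0\|\le3\sqrt{n\iota}$, and there is a matrix $\bar J$ with $\|J(W_0)-\bar J\|\le\epsilon\sqrt\lambda$ such that the spectrum of $\bar J\bar J^\top$ lies in $[\lambda,\Lambda]$.*

*Proof.* The matrix $J(W_0)J(W_0)^\top$ is a sum of $m$ independent terms of norm at most $\|X\|^2/m\le4\Lambda/m$. Apply Lemma 8 with $x=\epsilon$ for the lower tail and $x=\epsilon/\sqrt\kappa$ for the upper tail. With probability at least $1-\delta/2$, all $n$ singular values of $J(W_0)$ lie within $\epsilon\sqrt\lambda$ of $[\sqrt\lambda,\sqrt\Lambda]$. Clipping them to this interval defines $\bar J$.

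For a standard Gaussian $g$ and a uniform sign $a$, we have $\mathbb Ee^{ta\sigma(g)}=(1+e^{t^2/2})/2\le e^{t^2/2}$. Thus each $f(W_0;x_i)$ is 1-sub-Gaussian, and $\mathbb Ee^{f(W_0;x_i)^2/4}\le\sqrt2$. Jensen's inequality gives $\mathbb Ee^{\|f(W_0)\|^2/(4n)}\le\sqrt2$. By Markov's inequality, $\|f(W_0)\|^2\le4n\iota$ with probability at least $1-\delta/2$. Finally, $\|y\|\le\sqrt n$. ∎

## Appendix H. Proofs of Theorems 1 and 2

Let $\epsilon'\in(0,1/20]$ and $P\ge1$. Apply Lemmas 6 and 9 with accuracy $\epsilon'/2$, failure probability $\delta/2$, and $D^2=CP^2n\iota/\lambda$. If $m\ge C_{\epsilon',P}\,n\kappa\lambda^{-3}\iota^4$, then with probability at least $1-\delta$,
$$\|J(W)-\bar J\|\le\epsilon'\sqrt\lambda\quad\text{whenever}\quad\|W-W_0\|\le P\|\xi_0\|/\sqrt\lambda.\tag{11}$$
This event does not depend on $(\eta,\beta)$. We use Lemma 1 with $A=\sqrt\eta\bar J$ and $\tau=\epsilon'\sqrt{\eta\lambda}$.

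**Theorem 1, NAG.** Take $U$ and $K=C/\epsilon\ge1$ from Lemma 2(a), so that $U(z_0)\le K\|\xi_0\|$. Choose
$$\epsilon'=\frac\epsilon{144K},\qquad P=64K,\qquad\gamma=(1-\epsilon)(1-\rho)\ge\frac{\sqrt{\eta\lambda}}8 .$$
Then $18K\tau=\epsilon\sqrt{\eta\lambda}/8\le\frac\epsilon2(1-\rho)$. The radius in Lemma 1 is at most $P\|\xi_0\|/\sqrt\lambda$. So Lemma 1 gives the bounds on $\|\xi_t\|$ and $\|W_t-W_0\|$.

Since $1-\beta\ge1-\rho\ge\sqrt{\eta\lambda}/4$, (2) gives
$$\|w_t^r-w_0^r\|\le\frac\eta{1-\beta}\,\frac{\|X\|}{\sqrt m}\,\frac{3K\|\xi_0\|}\gamma\le\frac{192K\sqrt\Lambda\,\|\xi_0\|}{\lambda\sqrt m}.$$
The displayed tuning satisfies Lemma 2(b) with $\alpha=\sqrt{\eta\lambda}=2/\sqrt{3\kappa+1}$.

**Theorem 1, GD.** We follow the path-length argument of [11], and show by induction that
$$0.3\sqrt\lambda\,\|W_t-W_0\|+\|\xi_t\|\le\|\xi_0\|.$$
Given this at time $t$, the gradient $g=J(W_t)^\top\xi_t$ satisfies $0.95\sqrt\lambda\|\xi_t\|\le\|g\|\le1.05\sqrt\Lambda\|\xi_t\|$. Hence $\|W_{t+1}-W_0\|\le5\|\xi_0\|/\sqrt\lambda$, so (11) applies along the step.

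By (1), $\xi_{t+1}=\xi_t-\eta\tilde Jg$, where $\|\tilde J\|\le1.05\sqrt\Lambda$ and $\|\tilde J^\top\xi_t-g\|\le\frac2{19}\|g\|$. Expanding the square gives $\|\xi_{t+1}\|^2\le\|\xi_t\|^2-\frac23\eta\|g\|^2$. For $\xi_t\ne0$, it follows that
$$\|\xi_t\|-\|\xi_{t+1}\|\ge\frac{\eta\|g\|^2}{3\|\xi_t\|}\ge\max\Big\{0.3\sqrt\lambda\,\|W_{t+1}-W_t\|,\ \frac{\|\xi_t\|}{4\kappa}\Big\}.$$
This proves both the induction step and the rate.

**Theorem 2.** Take $U$ from Lemma 3, so that $U(z_0)^2\le100L(W_0)\le50\|\xi_0\|^2$. Choose
$$\epsilon'=\frac\epsilon{324\sqrt\chi},\qquad P=230\sqrt\chi,\qquad\gamma=\frac{(1-\epsilon)\alpha}2 .$$
Then $18\cdot9\,\tau=\epsilon\alpha/2$, and the radius in Lemma 1 is at most $P\|\xi_0\|/\sqrt\lambda$. Lemma 1 gives $L(W_t)\le450(1-\gamma)^{2t}L(W_0)$, which implies the claim. ∎

## Appendix I. Proof of Theorem 3

Let $k=\lceil9/\epsilon\rceil$, let $q$ be even, and put $N=q^k$ and $Q=q\sqrt k$. In this appendix, $C$ may depend on $k$ and $B$, and $q$ is sufficiently large in terms of them.

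The data form a small grid with alternating labels. (Alternating labels on a circle were used for width lower bounds in [13].) We show that few neurons ever cut the grid, and that these neurons correlate weakly with the labels.

**Step 1: the data.** For $z\in\{0,\dots,q-1\}^k$, write $|z|=\sum_jz_j$ and note that $\|z\|\le Q$. Put
$$\nu_z=\sqrt{1+h^2\|z\|^2}\in[1,2],\qquad x_z=(1,hz)/\nu_z,\qquad y_z=(-1)^{|z|}\sqrt{n/N}.$$
Add $n-N$ orthonormal inputs in new coordinates, with label zero. Then $\bar H$ is the direct sum of a grid block and $I/2$. The entries of the grid block lie in $[1/4,1/2]$, so $N/4\le\Lambda\le N/2$.

Two of the grid points form an angle of at most $h$, so $\lambda\le h$ by Lemma 7. For distinct grid points, the $2\times2$ minors that involve the first coordinate give
$$\sin\theta_{zz'}\ge\frac{h\|z-z'\|}{\nu_z\nu_{z'}}\ge\frac h4 .$$
For $j\ge16\log(2N)/h^2$, the off-diagonal entries in the grid block of $G^{\circ(2j+2)}$ are therefore at most $1/(2N)$. Hence $G^{\circ(2j+2)}\succeq I/2$. Since $c_j\ge j^{-3/2}/6$, (10) gives $\lambda\ge ch/\sqrt{\log N}$.

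**Step 2: the correlation of one neuron.** For $b\in\mathbb R$ and $u\in\mathbb R^k$, define
$$\Phi(b,u)=\sum_z(-1)^{|z|}\sigma(b+\langle u,z\rangle),\qquad M(u)=\sup_b|\Phi(b,u)|.$$
The function $M$ is $NQ$-Lipschitz, and $M(0)=0$. We claim that
$$\mathbb E\,M(u)\le Cq^2\qquad\text{for }u\sim\mathcal N(0,I_k).\tag{12}$$

Since $q$ is even and $k\ge2$, the alternating sum annihilates affine functions of $z$. The identity $\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}d\omega$ then gives
$$M(u)\le\frac1\pi\int_0^\infty\prod_{j=1}^k|P(\omega u_j)|\,\frac{d\omega}{\omega^2},\qquad P(\theta)=\sum_{l=0}^{q-1}(-1)^le^{\mathrm il\theta}.$$
Pairing consecutive terms gives $|P(\theta)|\le q|\theta|/2$. Summing the geometric series gives $|P(\theta)|\le\min\{q,1/|\cos(\theta/2)|\}$.

The density of $\omega u_j$ modulo $2\pi$ is at most $2/\pi$ at each $\theta\in[\pi/2,3\pi/2]$. Indeed, the Gaussian density at $\theta+2\pi l$ is at most its average over the adjacent interval of length $\pi/2$ on the side of the origin, and these intervals are disjoint. On the rest of the circle, $|P|\le\sqrt2$. Therefore
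$$\mathbb E|P(\omega u_j)|\le\min\{q\omega,\,C\log q\}.$$
By independence of the coordinates,
$$\mathbb EM(u)\le\int_0^\infty\min\{q\omega,C\log q\}^k\,\frac{d\omega}{\omega^2}\le Cq(\log q)^{k-1},$$
which proves (12).

**Step 3: the initialization.** Write $(b_t^r,u_t^r)$ for the first $1+k$ coordinates of $w_t^r$. Only grid samples contribute to their gradient. Define
$$T=\{r:\ |b_0^r|\le hQ(\|u_0^r\|+2)\}.$$
Given $u_0^r$, the probability that $r\in T$ is at most $hQ(\|u_0^r\|+2)$. Moreover,
$$\mathbb E\big[(\|u\|+2)(M(u)+1)\big]\le Cq^3.$$
This follows from (12) on $\{\|u\|\le q\}$, and from $M(u)\le NQ\|u\|$ and the Gaussian tail on the complement. Also $\mathbb E\|\xi_0\|^2=3n/2$.

By the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:
$$\|\xi_0\|\le C\sqrt n,\qquad|T|\le Cmhq,\qquad\sum_{r\in T}\big(M(u_0^r)+1\big)\le Cmhq^4,\qquad\#\{r\notin T:b_0^r\ge1\}\ge\frac m{10}.\tag{13}$$
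For the last bound, we used that $\mathbb P\{b_0^r\ge1\}>0.15$, that $m\ge n^9$ is large, and that $Chq\le0.01$.

Assume from now on that (13) holds and that some $(\eta,\beta,\gamma)$ satisfies (5).

**Step 4: neurons outside $T$ never cut the grid.** By (5),
$$\frac\eta{1-\beta}\sum_s\|\xi_s\|\le\frac{B^2\|\xi_0\|}\lambda .$$
Put $R=\sqrt{N/m}\,B^2\|\xi_0\|/\lambda$. Since $m\ge\lambda^{-3}$ and $\lambda\le n^{-3}$, we have $R\le Cn^{-1/2}\le1$. The $u$-coordinates of each $x_z$ have norm at most $hQ$. So (2) gives, for all $r$ and $t$,
$$|b_t^r-b_0^r|\le R,\qquad\|u_t^r-u_0^r\|\le hQR.\tag{14}$$

Initially, each neuron outside $T$ is either active on the whole grid or inactive on the whole grid. Suppose that these patterns persist at all times before $t$. By (2), the inactive neurons have not moved in the coordinates $(b,u)$. The active ones satisfy $b_t^r=b_0^r+a^rd_t$ for a common number $d_t$ with $|d_t|\le R\le1$.

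Consider the change of the output at the grid point $z=0$, which is the first coordinate vector. This change is at most $\|\xi_t\|+\|\xi_0\|\le C\sqrt n$ in absolute value. The contributions to it are as follows.

- Each active neuron outside $T$ contributes zero or a term with the sign of $d_t$. Those with $b_0^r\ge1$ contribute exactly $d_t/\sqrt m$.
- The inactive neurons outside $T$ contribute zero.
- The neurons in $T$ contribute at most $|T|R/\sqrt m$ in absolute value.

By (13),
$$|d_t|\le C\sqrt{n/m}+ChqR\le Ch/n+Chq/\sqrt n\le hQ.$$
Hence, for an active neuron outside $T$ and every $z$,
$$b_t^r+h\langle u_t^r,z\rangle\ge b_0^r-hQ-hQ(\|u_0^r\|+1)>0.$$
By induction, the patterns outside $T$ never change.

**Step 5: conclusion.** A neuron outside $T$ contributes an affine function of $z$ to $\nu_zf(W_t;x_z)$, so it drops out of the alternating sum. By (14), $M(u_t^r)\le M(u_0^r)+NQ^2hR\le M(u_0^r)+1$. Thus (13) gives
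$$\Big|\sum_z(-1)^{|z|}\nu_zf(W_t;x_z)\Big|=\frac h{\sqrt m}\Big|\sum_{r\in T}a^r\Phi(b_t^r/h,u_t^r)\Big|\le C\sqrt m\,h^2q^4 .$$
By (5), the left side tends to $\sum_z\nu_z\sqrt{n/N}\ge\sqrt{nN}$. Using $h\le C\lambda\sqrt{\log q}$ and $\Lambda\le N$, we obtain for large $q$
$$m\ge\frac{nN}{Ch^4q^8}\ge\frac{n\Lambda}{C\lambda^4q^8\log^2q}>q^{-9}\,\frac{n\kappa}{\lambda^3}\ge N^{-\epsilon}\,\frac{n\kappa}{\lambda^3}.$$
This contradicts the assumed width. ∎
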